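# EFFICIENT ESTIMATES IN LYNDEN-BELL'S PROBLEM WHEN THE SELECTION FUNCTION IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

*Abstract:* A subject has response $Y=X+\beta\cdot Z$, with $X$ and $Z$ independent, and enters the sample with probability $w(Y)$. Lynden-Bell's estimator recovers the law of $X$ when $w$ is a known cut-off. Sun and Woodroofe allowed an unknown non-decreasing $w$, but needed a known exponential family. Here $w$ and the densities $f$ of $X$ and $g$ of $Z$ are all nonparametric. It is assumed that $\beta\ne0$, that $Z$ ranges over a rectangle on which $\log g$ is sufficiently regular, and that $\log f$ and $\log w$ have locally bounded variation of limited growth. On any compact interval in the observable range of $Y$, the density $f$ then belongs to a one parameter exponential family which can be estimated efficiently, at rate $\sqrt n$. For known $\beta$, no derivative of $f$ or $w$ is needed. An unknown $\beta$ can be estimated efficiently too, if $f$ has finite Fisher information and $\log f$ is not quadratic on the observable range. For normal $f$, no polynomial rate for $\beta$ is attainable locally uniformly. The parameter of the family is estimated consistently, and at rate $\sqrt n$ if $w$ is constant beyond some unknown point. Under tail conditions it is estimated with the best exponent that could be attained if the family were known.

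*Key words and phrases:* Biased sampling, exponential tilt, luminosity function, Malmquist bias, monotone selection, semi-parametric efficiency, truncated regression.

## 1. Introduction

**The Problem.** Let

$$Y=X+\beta\cdot Z, \tag{1}$$

where $X\in\mathbb R$ and $Z\in\mathbb R^d$ are independent, with unknown densities $f$ and $g$. The pair $(Y,Z)$ is recorded with probability $w(Y)$, where $w$ is unknown and non-decreasing. Nothing is known about the subjects that are missed, not even their number. The object is to estimate the law of $X$, and also $\beta$ when it is not given.

**Examples**

1. *Luminosity and diameter functions.* The log angular diameter $Y$ of a galaxy is its log linear diameter $X$ minus its log distance, and a similar relation holds for fluxes. Here $\beta$ is known. Catalogues lose small or faint galaxies gradually, in a way that is hard to calibrate. This is the astronomical example of Sun and Woodroofe (1997), with the distances retained.

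2. *The Hubble diagram.* If $Z$ is log redshift, then $\beta$ describes the distance law together with any evolution in luminosity, and is itself of interest.

3. *Self selection in regression.* Model (1) is also the ordinary linear model, applied to subjects whose participation depends on their response.

Existing distribution theory generally takes either the selection or the form of the population as given. When $w$ is the indicator of a known half line, $f$ is estimated by the method of Lynden-Bell (1971), whose limit theory is due to Woodroofe (1985). For the slope in that case, see Bhattacharya, Chernoff and Yang (1983), Efron and Petrosian (1992) and Lai and Ying (1992). Bickel and Ritov (1991) treat other known weights. For unknown $w$, Sun and Woodroofe (1997) prove consistency within an exponential family, and Chen (2001) treats parametric regression models. The rank method of Chen, Lin, Yao and Zhou (2014) needs no error model, but estimates only the direction of $\beta$.

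Identifiability in (1) is understood in essence, and is not claimed as new. For known $\beta$ the model has the age–period–cohort form, with its familiar undetermined linear trend (Holford (1983)). Mammen, Martínez-Miranda, Nielsen and Vogt (2021) estimate smooth densities of that form by kernel methods, assuming that one factor is constant near a boundary. Zhang, Zhang, Huang, Schölkopf and Glymour (2016) study identifiability of smooth additive noise models under selection on the response, including the special role of normal errors. I know of no efficiency theory for (1) with both $f$ and $w$ nonparametric.

The main result, Theorem 1 in Section 5, shows that the exponential family which Sun and Woodroofe had to assume can be learned from the biased sample. Under the conditions of Section 2, the family is estimated on compact intervals at rate $\sqrt n$, with a Gaussian limit and the smallest possible variance. The same holds for the whole vector $\beta$, if $f$ has finite Fisher information and $\log f$ is not quadratic on the observable range. Neither conclusion relies on identification at infinity. One real parameter remains, and Section 6 shows how well it can be estimated. That section also shows that normal errors are a true exception.

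The method works with linear functionals of the log density, which are described in Section 2 and estimated in Section 3. The estimators are constructed in Section 4. Section 7 contains remarks, and a maximal inequality is proved in the Appendix. Four devices are borrowed: the mixed derivative of a log density (Holland and Wang (1987)), one-step correction (Bickel, Klaassen, Ritov and Wellner (1993)), a growing list of moment restrictions (Newey (1988)), and a selection rule in the spirit of Lepskii (1990).

## 2. Preliminaries

**The Model.** Let $\mathcal Y=(y_0,\infty)$, where $y_0\ge-\infty$, and let $\mathcal Z\subset\mathbb R^d$ be a bounded open rectangle containing $0$. Both are known. The function $w$ is non-decreasing from $\mathcal Y$ into $(0,1]$ and vanishes off $\mathcal Y$. The data are $n$ independent pairs from the law $P$ with density

$$p(y,z)=w(y)f(y-\beta\cdot z)g(z)/\kappa,\qquad (y,z)\in\mathcal Y\times\mathcal Z, \tag{2}$$

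where $\kappa$ is the probability of selection. This form is preserved if subjects are discarded when $Z$ lies outside a rectangle or $Y$ lies below a given level.

Write $\ell=\log p$ and $c=\log f$. The observable range of $X$ is $\mathcal X=\mathcal Y-\beta\cdot\mathcal Z$. The empirical law is $P_n$, and $P\varphi=\int\varphi\,dP$. The norms in $L_2$ of Lebesgue measure and of $P$ are $\|\cdot\|$ and $\|\cdot\|_P$. The letter $C$ denotes constants that may change from line to line.

**Some Conditions.** For a function of one variable, let $\|\cdot\|_*$ be the supremum norm plus the total variation. For a function on $\mathcal Z$ with $d\ge2$, let it be the $C^d$ norm. For large $s$, let $I_s=[\max(y_0+1/s,-s),\,s]$, and let $V_s$ be the variation of $\log w$ on $I_s$ plus that of $c$ on $I_s-\beta\cdot\mathcal Z$. The following are assumed throughout.

(C1) $0<|\beta|<B$ for a known $B$, and $\|\log g\|_*<\infty$ on $\mathcal Z$.

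(C2) $f>0$ on $\mathbb R$, $c$ has bounded variation on bounded intervals, and $V_s\le\exp(s^\nu)$ for some $\nu$ and all large $s$.

Condition (C2) allows jumps in $f$ and $w$. It holds for normal, Student, logistic and log-gamma (Schechter) densities, combined with cut-off, logistic or probit selection. When $\beta$ is unknown, one more condition is needed.

(C3) $f$ has finite Fisher information for location, and $c$ is not a polynomial of degree at most two on $\mathcal X$.

If $y_0=-\infty$, the second part of (C3) just says that $f$ is not normal.

**The Exponential Family.** Fix a compact interval $A\subset\mathcal Y$, with length $|A|>0$ and midpoint $\bar x$. Let $H$ be the projection in $L_2(A)$ onto the orthogonal complement of the affine functions. Let $e(x)=12(x-\bar x)1_A(x)/|A|^3$, and define

$$\theta=\int e\,c\,dx,\qquad f_t(x)\propto\exp\{tx+Hc(x)\},\quad x\in A,\ t\in\mathbb R. \tag{3}$$

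Thus $\theta$ is the least squares slope of $\log f$ over $A$, and $f_\theta$ is the population density of $X$ given $X\in A$. Let $F_t$ be the distribution function of $f_t$. The whole family is determined by $F_0$.

The origin of $Z$ may be placed anywhere in the rectangle. When $\beta$ is known, moving it translates $X$ by a known amount, so every compact subinterval of $\mathcal X$ can be treated.

**Properties.** A *contrast* is a bounded function $\Psi$ with compact support in $\mathcal Y\times\mathcal Z$ and $\int\Psi=0$. Its value is

$$L(\Psi)=\iint\Psi\,\ell\;dy\,dz .$$

Let $\Phi_1,\Phi_2,\ldots$ be products of a function in $C_c^\infty(\mathcal Y)$ and one in $C_c^\infty(\mathcal Z)$, whose span is dense in $C_c^\infty(\mathcal Y\times\mathcal Z)$. With $\partial_j=\partial/\partial z_j$ and $b\in\mathbb R^d$, put

$$D^b_{jk}=\partial_y\partial_j(\partial_k+b_k\partial_y),\qquad \bar D^b_{jk}=\partial_y(b_k\partial_j-b_j\partial_k). \tag{4}$$

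List the contrasts $D^b_{jk}\Phi_i$ and $\bar D^b_{jk}\Phi_i$, in order of increasing $i$, as $\Psi_1^b,\Psi_2^b,\ldots$. Each is affine in $b$.

**Lemma 1.** *$L(\Psi_i^\beta)=0$ for all $i$. Under (C3), there are $i$ and $j$ for which $L(\partial_y^2\partial_j\Phi_i)\neq0$, and then*

$$\beta_k=-L(\partial_y\partial_j\partial_k\Phi_i)\big/L(\partial_y^2\partial_j\Phi_i),\qquad k=1,\ldots,d. \tag{5}$$

**Proof.** In the sense of distributions, the operators (4) annihilate every function of $y$, of $z$, or of $y-b\cdot z$. Each is its own adjoint up to sign. This gives the first assertion. Next, $\partial_y^2\partial_j\ell=-\beta_jc'''(y-\beta\cdot z)$, which is a non-zero distribution if $\beta_j\ne0$ and (C3) holds. So it does not vanish on every $\Phi_i$. Finally, (5) restates $L(D^\beta_{jk}\Phi_i)=0$.

Fix an even probability density $\chi\in C_c^\infty(\mathcal Z)$ on whose support $B|z|<\min(1,\min A-y_0)$. Let $k$ be bounded, with compact support in $[\min A,\infty)$ and $\int k=\int xk=0$. Then $K(x)=\int_x^\infty k$ has compact support and integral zero. For $0<|b|\le B$, let $\chi_b=b\cdot\nabla\chi/|b|^2$ and

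$$T_bk(y,z)=k(y-b\cdot z)\chi(z)+K(y-b\cdot z)\chi_b(z).$$

**Lemma 2.** *$T_bk$ is a contrast and, with $c_\delta(x)=\int c(x+\delta\cdot z)\chi(z)\,dz$,*

$$L(T_bk)=\frac{b\cdot\beta}{|b|^2}\int k\,c_{b-\beta}\,dx . \tag{6}$$

**Proof.** The integral of $T_bk$ over $y$ is zero, since $\int k=\int K=0$. Also

$$T_bk=|b|^{-2}\,b\cdot\nabla_z\{K(y-b\cdot z)\chi(z)\},$$

so its integral over $z$ is zero. Hence $\log w$ and $\log g$ do not contribute to $L(T_bk)$. For smooth $c$, integration by parts in $z$ gives

$$L(T_bk)=\frac{b\cdot\beta}{|b|^2}\iint K(x)\chi(z)\,c'\{x+(b-\beta)\cdot z\}\,dx\,dz,$$

and integration by parts in $x$ gives (6). The general case follows by local approximation in $L_1$.

For $x\in A$ and a function $h(y,z)$, define

$$R_bh(x)=\int h(x+b\cdot z,z)\chi(z)\,dz+\int_{\min A}^x\int h(t+b\cdot z,z)\chi_b(z)\,dz\,dt .$$

This operator is bounded in $L_2$, uniformly for $b$ near $\beta$. By Fubini's theorem, $\int kR_bh=\iint hT_bk$ when $k$ as above is supported in $A$. So (6) gives $HR_b\ell=(b\cdot\beta/|b|^2)Hc_{b-\beta}$. In particular, $HR_\beta\ell=Hc$.

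Under (C3), $c'$ is locally square integrable. Since $\int z\chi=0$, it follows that $c_\delta-c=o(|\delta|)$ in $L_2(A)$. Therefore

$$HR_b\ell=Hc-\frac{\beta\cdot(b-\beta)}{|\beta|^2}Hc+o(|b-\beta|)\quad\text{in }L_2(A). \tag{7}$$

The next lemma is the basis of efficiency. It shows that the equations $L(\Psi_i^\beta)=0$ exhaust the restrictions imposed by the model, whatever the tails of $f$ and $w$. Let $\mathcal T$ be the closure in $L_2(P)$ of the sums $a_1(Y)+v_1(Z)+c_1(X)$ with bounded terms. Let $\mathcal N$ be the closed span of the functions $\Psi_i^\beta/p$.

**Lemma 3.** *$\mathcal N=\mathcal T^\perp$.*

**Proof.** The proof of Lemma 1 shows that $\mathcal N\perp\mathcal T$. Conversely, let $h\in L_2(P)$ be orthogonal to $\mathcal N$. Then $h$ is locally square integrable and is annihilated by the operators (4) with $b=\beta$.

Put $h_j=\partial_y\partial_jh$. The equations $(\partial_k+\beta_k\partial_y)h_j=0$ on a convex domain show that $h_j$ is a distribution in $y-\beta\cdot z$ alone. The equations $\beta_kh_j=\beta_jh_k$ then give $h_j=-\beta_jc_1''(y-\beta\cdot z)$ for a single distribution $c_1$ on $\mathcal X$. Thus every $\partial_y\partial_j$ annihilates $h-c_1(y-\beta\cdot z)$, and

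$$h=a_1(y)+v_1(z)+c_1(y-\beta\cdot z)$$

as distributions.

The three terms are functions. To see this, let $x_1\in\mathcal X$ and choose $z_1\in\mathcal Z$ with $x_1+\beta\cdot z_1\in\mathcal Y$. Repeat the computation of Lemma 2 with $b=\beta$ and with $\chi$ concentrated near $z_1$. It shows that $|\langle c_1,k\rangle|=|\iint hT_\beta k|\le C\|k\|$ for all smooth $k$ supported near $x_1$ and orthogonal to $1$ and $x$. So $c_1$ is locally in $L_2$. Averaging over $z$ or over $y$ then shows the same for $a_1$ and $v_1$.

Now average over $y$ in a compact interval $I\subset\mathcal Y$. The density $p$ is bounded below on $I\times\mathcal Z$, and $I-\beta\cdot\mathcal Z$ has compact closure in $\mathcal X$. Hence $v_1\in L_2(\mathcal Z)$. Since $Z$ has a bounded density under $P$, it follows that $v_1(Z)\in\mathcal T$ and $a_1(Y)+c_1(X)\in L_2(P)$.

Finally, let $\tau_N$ denote truncation to $[-N,N]$. It is odd and is a contraction, so $|\tau_Na_1+\tau_Nc_1|\le|a_1+c_1|$. Dominated convergence gives $a_1(Y)+c_1(X)\in\mathcal T$. Thus $h\in\mathcal T$.

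## 3. Maximum Likelihood and Contrasts

Let $M=\log n/\log\log n$. Write $O^*(n^{-\gamma})$ for a term that is $O_p(n^{-\gamma+\eta})$ for every $\eta>0$. In particular, $e^{CM}=O^*(1)$.

**Windows.** A *window* is a compact interval $I\subset\mathcal Y$ of length between $1$ and $M$. Let $\mathcal P(I)$ consist of the probability densities on $I\times\mathcal Z$ of the form

$$\exp\{a_1(y)+v_1(z)+c_1(y-b\cdot z)\},$$

where $|b|\le B$, and where $\|v_1\|_*$ and the variations of $a_1$ and $c_1$ sum to at most $M$. Such densities lie between $e^{-CM}$ and $e^{CM}$.

Let $Q$ be the conditional law of an observation given $Y\in I$, and let $q$ be its density. The window is *admissible* if $q\in\mathcal P(I)$. Suppose that $m\ge1$ observations fall in the window, with empirical law $Q_m$. Let $\tilde q$ maximize $Q_m\log q_1$ over $q_1\in\mathcal P(I)$, to within $1/m$. A contrast supported in $I\times\mathcal Z$ is estimated by

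$$\hat L(\Psi)=\iint\Psi\log\tilde q+Q_m(\Psi/\tilde q). \tag{8}$$

Let $\mathcal K(I)$ be the set of those contrasts which are sums of at most six products $u_1(y)u_2(z)u_3(y-b\cdot z)$, with every $\|u_i\|_*\le1$ and $|b|\le B$. The value of $b$ may differ between the terms.

**Proposition 1.** *There is a constant $C$, depending only on $\mathcal Z$ and $B$, for which the following holds for all large $n$. If $I$ is admissible then, with conditional probability at least $1-e^{-M}$ given $m$,*

$$\|\log\tilde q-\log q\|\le e^{CM}m^{-1/3}, \tag{9}$$

*and, for all $\Psi\in\mathcal K(I)$,*

$$|\hat L(\Psi)-L(\Psi)-Q_m(\Psi/q)|\le e^{CM}m^{-2/3}, \tag{10}$$

$$|Q_m(\Psi/q)|\le e^{CM}\big(m^{-1/2}\|\Psi\|^{1/2}+m^{-2/3}\big). \tag{11}$$

**Proof.** Let $\mathcal G$ consist of the functions $\log(q_1/q)$, $\Psi/q$ and $\Psi(1/q_1-1/q)$, for $q_1\in\mathcal P(I)$ and $\Psi\in\mathcal K(I)$. It is shown in the Appendix that, with the stated probability,

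$$|(Q_m-Q)\varphi|\le e^{CM}\big(m^{-1/2}\|\varphi\|^{1/2}+m^{-2/3}\big)\qquad\text{for all }\varphi\in\mathcal G. \tag{12}$$

This gives (11), since $Q(\Psi/q)=0$. With $h=\log(\tilde q/q)$,

$$e^{-CM}\|h\|^2\le Q(e^h-1-h)=-Qh\le(Q_m-Q)h+1/m,$$

and (9) follows from (12). Finally, $L(\Psi)=\iint\Psi\log q$ for a contrast, so

$$\hat L(\Psi)-L(\Psi)-Q_m(\Psi/q)=\iint\Psi\,(e^{-h}-1+h)+(Q_m-Q)\{\Psi(1/\tilde q-1/q)\}.$$

The first term is at most $e^{CM}\|h\|^2$ in absolute value. The second is at most $e^{CM}m^{-2/3}$, by (9) and (12). This proves (10).

**The Main Window.** Let $s_n=\log\log\log n$. By (C2), $I_{s_n}$ is admissible for large $n$, and its probability tends to one. Unless another window is named, $\hat L$ and $\tilde q$ refer to this one, and $\tilde p=(m/n)\tilde q$.

Call a family of contrasts *moderate* if it lies in $e^{CM}\mathcal K(I)$ for some fixed $C$. Observe that $Q_m(\Psi/q)$ equals $P_n(\Psi/p)$ times $nP(Y\in I)/m=1+O_p(n^{-1/2})$. So, uniformly over a moderate family,

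$$\begin{aligned}\hat L(\Psi)&=L(\Psi)+P_n(\Psi/p)+O^*(n^{-2/3}),\\ |P_n(\Psi/p)|&\le O^*(n^{-1/2})\|\Psi\|^{1/2}+O^*(n^{-2/3}).\end{aligned} \tag{13}$$

The same holds for any fixed window. Because (13) is uniform, it applies to contrasts that depend on the data.

## 4. The Estimators

Let $r_n$ be the largest $r\le\log n$ for which $\Phi_1,\ldots,\Phi_r$ are supported in $I_{s_n}\times\mathcal Z$ and their factors have $C^{d+4}$ norms at most $\log n$. Then $r_n\to\infty$, and the derivatives of these functions used below form a moderate family. On exceptional events of vanishing probability, the estimators may be defined arbitrarily.

**The Slope.** If $\beta$ is known, put $\check\beta=\beta$ and $\psi^\beta=0$. Otherwise, take the first pair $(i,j)$ in lexicographic order, with $i\le r_n$, for which $|\hat L(\partial_y^2\partial_j\Phi_i)|>n^{-1/4}$. Define $\check\beta$ by (5), with $\hat L$ in place of $L$.

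By (13), with probability approaching one this is the first pair for which $L(\partial_y^2\partial_j\Phi_i)\ne0$. For that pair, let $\psi^\beta$ have components

$$\psi^\beta_k=-\frac{D^\beta_{jk}\Phi_i}{p\,L(\partial_y^2\partial_j\Phi_i)} . \tag{14}$$

**The Family.** Put $\tilde c=HR_{\check\beta}\log\tilde q$. Let $\tilde f\propto e^{\tilde c}$ be the corresponding density on $A$, with distribution function $\tilde F$. For $u\in A$, let

$$k_u=H\big[f_0\{1_{(-\infty,u]}-F_0(u)\}\big],$$

extended by zero off $A$. Define $\tilde k_u$ in the same way from $\tilde f$. The initial estimator of $F_0$ is

$$\check F(u)=\tilde F(u)+Q_m\big(T_{\check\beta}\tilde k_u/\tilde q\big).$$

Its influence function will be

$$\psi_u=\frac{T_\beta k_u}{p}-\Big(\int k_u\,Hc\Big)\frac{\beta\cdot\psi^\beta}{|\beta|^2}. \tag{15}$$

**Lemma 4.** *If $\beta$ is known or (C3) holds, then*

$$\check\beta-\beta=P_n\psi^\beta+O^*(n^{-2/3}),\qquad \sup_{u\in A}|\check F(u)-F_0(u)-P_n\psi_u|=o_p(n^{-1/2}).$$

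**Proof.** For unknown $\beta$,

$$\check\beta_k-\beta_k=-\hat L(D_{jk}^\beta\Phi_i)/\hat L(\partial_y^2\partial_j\Phi_i).$$

So the first assertion follows from (13) and Lemma 1.

By (7), (9) and the boundedness of $R_b$, $\|\tilde c-Hc\|=O^*(n^{-1/3})$. Also $\|\tilde c\|_*\le CM$. Indeed, the first term of $R_{\check\beta}\log\tilde q$ is an average of functions with norm at most $CM$, and the second has Lipschitz constant at most $CM$. Thus the contrasts $\tilde\Psi_u=T_{\check\beta}\tilde k_u$ are moderate. Since the $k_u$ have uniformly bounded variation,

$$\|\tilde\Psi_u-T_\beta k_u\|\le C\|\tilde k_u-k_u\|+C|\check\beta-\beta|^{1/2}=O^*(n^{-1/4}). \tag{16}$$

This and the remaining bounds are uniform in $u$.

Expand the normalized exponential along the segment from $\tilde c$ to $Hc$. The intermediate densities are bounded by $e^{CM}$, so the second order term is at most $e^{CM}\|Hc-\tilde c\|^2$. Therefore

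$$F_0(u)-\tilde F(u)=\int\tilde k_u(Hc-\tilde c)+O^*(n^{-2/3}).$$

Now $\int\tilde k_u\tilde c=\iint\tilde\Psi_u\log\tilde q$. So, by (8) and (13),

$$\begin{aligned}\check F(u)-F_0(u)&=\hat L(\tilde\Psi_u)-\int\tilde k_uHc+O^*(n^{-2/3})\\&=P_n(\tilde\Psi_u/p)+\int\tilde k_u\,(HR_{\check\beta}\ell-Hc)+O^*(n^{-2/3}).\end{aligned}$$

By (13) and (16), replacing $\tilde\Psi_u$ with $T_\beta k_u$ changes the first term by $O^*(n^{-5/8})$. The second term is zero for known $\beta$. For unknown $\beta$, (7) shows that it equals

$$-\Big(\int k_uHc\Big)\frac{\beta\cdot(\check\beta-\beta)}{|\beta|^2}+o_p(n^{-1/2}).$$

The lemma follows.

**Improving the Estimators.** Consider the $O(\log n)$ contrasts $\Psi_i^b$ built from $\Phi_1,\ldots,\Phi_{r_n}$, and let $U_i=\hat L(\Psi_i^{\check\beta})$. The gradient $J_i=\nabla_bL(\Psi_i^b)$ does not depend on $b$, and its components are values of contrasts. By Lemmas 1 and 4 and (13),

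$$U_i=P_n\xi_i+O^*(n^{-2/3}),\qquad\text{where }\ \xi_i=\Psi_i^\beta/p+J_i\cdot\psi^\beta, \tag{17}$$

uniformly in $i$. The $U_i$ estimate zero, and they are used as control variates.

Define $\tilde\xi_i$, $\tilde\psi^\beta$ and $\tilde\psi_u$ from (14), (15) and (17), by substituting $\check\beta,\tilde p,\hat L,\tilde k_u,\tilde c$ for $\beta,p,L,k_u,Hc$. Let $\tilde\xi$ and $U$ be the column vectors with components $\tilde\xi_i$ and $U_i$. For a function $\psi$, put

$$\tilde a(\psi)=\Big(\iint\tilde\xi\tilde\xi^\top\tilde p+\frac{\mathrm{Id}}{\log n}\Big)^{-1}\iint\tilde\xi\,\psi\,\tilde p .$$

The final estimators are

$$\hat F_0(u)=\check F(u)-\tilde a(\tilde\psi_u)\cdot U,\qquad \hat\beta_k=\check\beta_k-\tilde a(\tilde\psi_k^\beta)\cdot U. \tag{18}$$

## 5. Asymptotic Distributions and Efficiency

**The Information Bound.** Consider paths, indexed by $t\ge0$, that multiply $w$, $g$ and $f$ by $e^{ta_1}$, $e^{tv_1}$ and $e^{tc_1}$ and then rescale them. Here $a_1$ is smooth, bounded and non-decreasing, while $v_1$ and $c_1$ are smooth with compact support. For unknown $\beta$, also replace $\beta$ by $\beta+t\delta$.

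For small $t$ these paths stay in the model, and they are differentiable in quadratic mean. In the $\beta$ direction this holds because $f$ has finite Fisher information and $w$ and $Z$ are bounded. The scores are the centered versions of

$$a_1(Y)+v_1(Z)+c_1(X)+\delta\cdot S,\qquad\text{where }S=-Zc'(X).$$

They form a convex cone. Together with the constants, their closed span is $\mathcal T$ for known $\beta$, and $\mathcal T+\mathrm{span}(S)$ for unknown $\beta$. Call this space $\mathcal T^+$.

A *gradient* of a parameter is a mean zero function whose inner product with each score is the derivative of the parameter along the path. An estimator is *efficient* if it is asymptotically linear, and its influence function is the projection of a gradient on $\mathcal T^+$. Such an estimator is regular, and the limit law of any regular estimator is a convolution of its normal limit with another law (van der Vaart (1998), Theorem 25.20 and Lemma 25.23). This bound refers to the full sample from (2), with no window.

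**Theorem 1.** *Suppose that (C1) and (C2) hold, and that either $\beta$ is known or (C3) holds.*

(a) *$\sqrt n(\hat F_0-F_0)$ converges weakly, in the supremum norm on $A$, to a centered Gaussian process with continuous paths. For every $u\in A$, $\hat F_0(u)$ is efficient.*

(b) *For unknown $\beta$, let $S^*$ be the projection of $S$ on $\mathcal T^\perp$. Then $\mathcal I=P(S^*S^{*\top})$ is non-singular, $\hat\beta$ is efficient, and*

$$\sqrt n(\hat\beta-\beta)\Rightarrow N(0,\mathcal I^{-1}),$$

*jointly with the convergence in (a).*

(c) *The limiting covariances are estimated consistently by the inner products, under $\tilde p$, of the functions $\tilde\psi-\tilde a(\tilde\psi)\cdot\tilde\xi$.*

**Proof.** *The initial influence functions are gradients.* The components of $\psi^\beta$ lie in $\mathcal N$, so they are orthogonal to $\mathcal T$. For unknown $\beta$, differentiate the identity $\iint\Psi_i^b\,c(y-b\cdot z)=0$ at $b=\beta$. This gives

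$$P(S\,\Psi_i^\beta/p)=-J_i,\qquad\text{and hence}\qquad P(\psi^\beta S^\top)=\mathrm{Id}. \tag{19}$$

So $\psi^\beta$ is a gradient of $\beta$. Also $P(\psi^\beta S^{*\top})=\mathrm{Id}$, which shows that $\mathcal I$ is non-singular.

By the proof of Lemma 2, the inner product of $\psi_u$ with $a_1(Y)+v_1(Z)+c_1(X)$ is $\int k_uc_1$. This is the derivative of $F_0(u)$. For unknown $\beta$, the identities $\int z\chi=0$ and $\int z\chi_\beta=-\beta/|\beta|^2$ give $HR_\beta S=\beta\,Hc/|\beta|^2$. With (15) and (19), this yields $P(\psi_uS)=0$. Since $F_0$ does not depend on $\beta$, it follows that $\psi_u$ is a gradient of $F_0(u)$.

*The control variates span the complement of $\mathcal T^+$.* For known $\beta$ this is Lemma 3. For unknown $\beta$, (19) shows that

$$\varphi\mapsto\varphi-P(\varphi S)\cdot\psi^\beta$$

is a continuous projection of $\mathcal N$ onto $\mathcal N\cap S^\perp=(\mathcal T^+)^\perp$. It sends $\Psi_i^\beta/p$ to $\xi_i$. So in both cases the closed span of $\xi_1,\xi_2,\ldots$ is $(\mathcal T^+)^\perp$. Let $\Pi$ be the orthogonal projection on this space.

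*The correction removes $\Pi\psi$.* Define $a(\psi)$ like $\tilde a(\psi)$, with $\xi$ and $p$ in place of their estimates. Let $\Pi_n\psi=a(\psi)\cdot\xi$. The vector $a(\psi)$ minimizes

$$\|\psi-a\cdot\xi\|_P^2+|a|^2/\log n .$$

Hence $\Pi_n$ is a non-random linear contraction of $L_2(P)$ which vanishes on $\mathcal T^+$. Moreover, $\Pi_n\psi\to\psi$ whenever $\psi$ is a finite combination of the $\xi_i$. So $\Pi_n\psi\to\Pi\psi$ for every $\psi$. The $\xi_i$ in use are bounded by $e^{CM}$, so that

$$\sup|\Pi_n\psi|\le e^{CM}\|\psi\|_P. \tag{20}$$

Let $\psi$ be any of the $\psi_u$ or $\psi_k^\beta$. By (9), (13) and (16), the norms $\|\tilde\xi_i-\xi_i\|$ and $\|\tilde\psi-\psi\|$ are uniformly $O^*(n^{-1/4})$, as is the norm of $\tilde p-p$ on the main window. The matrices have order $O(\log n)$, and both inverses have norm at most $\log n$. Therefore $\tilde a(\tilde\psi)-a(\psi)=O^*(n^{-1/4})$. Since $U=O^*(n^{-1/2})$, (17) gives

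$$\tilde a(\tilde\psi)\cdot U=P_n\Pi_n\psi+O^*(n^{-2/3}).$$

With Lemma 4, it follows that

$$\hat F_0(u)-F_0(u)=P_n(\psi_u-\Pi_n\psi_u)+o_p(n^{-1/2}) \tag{21}$$

uniformly in $u$, and similarly for $\hat\beta$. For each fixed $\psi$, $\sqrt nP_n(\Pi_n\psi-\Pi\psi)$ has mean zero and vanishing variance. So the influence functions are $\psi-\Pi\psi$, which proves efficiency and finite dimensional convergence.

For $\beta$, the function $\mathcal I^{-1}S^*$ is a gradient in $\mathcal T^+$, and so it equals $\psi^\beta-\Pi\psi^\beta$. This gives the covariance in (b). The bounds above also prove (c).

*Tightness.* The class $\{\psi_u\}$ is fixed and bounded. It has bracketing entropy $O(1/\epsilon)$, as in the Appendix, so it is a Donsker class. For the other term in (21), let $\varphi=\psi_u-\psi_{u'}$. Then $\|\varphi\|_P^2\le C|u-u'|$, and by (20),

$$E\big(\sqrt nP_n\Pi_n\varphi\big)^4\le3\|\varphi\|_P^4+n^{-1}e^{CM}\|\varphi\|_P^4\le C|u-u'|^2 .$$

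Kolmogorov's criterion gives tightness in $C(A)$. This completes the proof.

If $f$ is normal, then $\mathcal I$ is singular. For then $\beta\cdot S$ is a linear combination of $\beta\cdot Z$ and

$$2X\,\beta\cdot Z=Y^2-X^2-(\beta\cdot Z)^2,$$

both of which belong to $\mathcal T$. A stronger statement is given in Theorem 3.

## 6. The Remaining Parameter

Multiplying $f(x)$, $g(z)$ and $w(y)$ by $e^{-tx}$, $e^{-t\beta\cdot z}$ and $e^{ty}$ leaves (2) unchanged and changes $\theta$. As in Proposition 1 of Sun and Woodroofe (1997), this is excluded only because $w$ is monotone and bounded.

**The Estimator.** Let $\zeta$ be a smooth probability density supported in $(0,1)$, and fix an integer $j_0\ge\max A+3$. For $j\ge j_0$, put

$$\zeta_j(y)=\zeta(y-j),\qquad \bar\zeta_j^b(x)=\int\zeta_j(x+b\cdot z)\chi(z)\,dz .$$

The function $e+(\bar\zeta_j^b)'$ is orthogonal to $1$ and $x$, so

$$\Gamma_j^b=-\zeta_j'(y)\chi(z)+T_b\{e+(\bar\zeta_j^b)'\}$$

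is a contrast. The value of its first term is $\int\zeta_j\,d\log w-\int(\bar\zeta_j^\beta)'c$. Thus Lemma 2 gives

$$L(\Gamma_j^\beta)=\theta+\gamma_j,\qquad 0\le\gamma_j=\int\zeta_j\,d\log w\le C\log\frac{w(\infty)}{w(j)}\to0 . \tag{22}$$

Let $\Delta^b_{j_0}=\Gamma^b_{j_0}$, and let $\Delta^b_i=\Gamma_i^b-\Gamma_{i-1}^b$ for $i>j_0$. The latter is supported in $[i-3,i+3]\times\mathcal Z$. Let $\hat L_i$ be the estimator (8) for that window, and let $n_i$ be the number of observations in it. For $i=j_0$, use the main window. Define

$$\hat\theta_j=\sum_{i=j_0}^j\hat L_i(\Delta_i^{\check\beta}),\qquad \pi_j=\lambda_n\sum_{i=j_0}^jn_i^{-1/2},\qquad \lambda_n=\exp\Big(\frac{\log n}{\sqrt{\log\log n}}\Big).$$

Let $\hat\jmath$ minimize $\hat\theta_j+\pi_j$ over those $j$ for which $n_{j_0},\ldots,n_j$ are positive, and put $\hat\theta=\hat\theta_{\hat\jmath}$. In general the search is confined to $j\le s_n-3$. This limit is dropped when the following condition is assumed.

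(C4) For some $\rho\ge1$ and $C<\infty$, the function $c$ is locally absolutely continuous for large $x$, with $x^{\rho-1}/C\le-c'(x)\le Cx^{\rho-1}$.

Finally, let $d\hat F\propto e^{\hat\theta x}d\hat F_0$, the integrals being defined by parts. This estimates $F_\theta$, the population distribution function of $X$ given $X\in A$.

**Theorem 2.** *Suppose that the conditions of Theorem 1 hold.*

(a) *$|\hat\theta-\theta|+\sup_A|\hat F-F_\theta|\to0$ in probability.*

(b) *If $w$ is constant beyond some point, which need not be known, then $\sqrt n(\hat\theta-\theta,\ \hat F-F_\theta)$ converges weakly to a centered Gaussian limit.*

(c) *If (C4) holds and $\log\{w(\infty)/w(y)\}=O\{f(y)^\alpha\}$ as $y\to\infty$, for some unknown $\alpha>0$, then*

$$|\hat\theta-\theta|+\sup_A|\hat F-F_\theta|=O^*(n^{-\alpha/(2\alpha+1)}).$$

**Proof.** The map $(t,F_0)\mapsto F_t$ is Fréchet differentiable in the supremum norm. By Theorem 1 it is enough to treat $\hat\theta$ and, in (b), to show that it is asymptotically linear.

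With probability approaching one, the search is confined to a non-random list of $O(\log n)$ admissible windows. For the limited search this follows from (C2). Under (C4), with probability approaching one no observation exceeds $C(\log n)^{1/\rho}$. The relevant variations on any window below that level are $O\{(\log n)^{1-1/\rho}\}=o(M)$.

For $i>j_0$, the contrast $\Delta_i^b$ is smooth in $b$, uniformly in $i$. Since $|\log q|\le CM$ on an admissible window,

$$|L(\Delta_i^{\check\beta})-L(\Delta_i^\beta)|\le CM|\check\beta-\beta|.$$

For $i=j_0$, the only part that is not smooth is $T_be$. It is handled by (6) and the relation $c_\delta-c=o(|\delta|)$ locally in $L_2$. These show that $L(\Delta_{j_0}^b)$ is differentiable at $b=\beta$ when $\beta$ is unknown.

Now $\lambda_ne^{-CM}\to\infty$ for every $C$. So Proposition 1 and a union bound show that, with probability approaching one,

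$$|\hat L_i(\Delta_i^{\check\beta})-L(\Delta_i^\beta)|\le\tfrac12\lambda_nn_i^{-1/2} \tag{23}$$

for all $i$ in the search. Then $|\hat\theta_j-\theta-\gamma_j|\le\pi_j/2$ by (22). The definition of $\hat\jmath$ therefore gives

$$|\hat\theta-\theta|\le\gamma_{\hat\jmath}+\tfrac12\pi_{\hat\jmath}\le\min_j\big(\gamma_j+\tfrac32\pi_j\big). \tag{24}$$

For fixed $j$, $\pi_j\to0$ in probability. Since $\gamma_j\to0$, this proves (a).

For (b), let $j^*$ be the first $j$ with $\gamma_j=0$. By (24), $P(\hat\jmath<j^*)\to0$. For $j>j^*$, (23) shows that the criterion at $j$ exceeds that at $j^*$ by at least $(\pi_j-\pi_{j^*})/2>0$. So $\hat\theta=\hat\theta_{j^*}$ with probability approaching one. This is a sum of a fixed number of terms. Each is asymptotically linear, by (13), Lemma 4 and the differentiability just noted.

For (c), condition (C4) implies that $f$ is eventually decreasing and that $f(x+t)=f(x)^{1+o(1)}$ for bounded $t$. So there is a $j=O(\log n)$ for which $f(j)=n^{-1/(2\alpha+1)+o(1)}$. Every window up to the $j$th has probability at least $f(j)^{1+o(1)}$. By Chernoff's bound, with probability approaching one all their counts exceed $n^{2\alpha/(2\alpha+1)-o(1)}$. Then $\gamma_j$ and $\pi_j$ are both $O^*(n^{-\alpha/(2\alpha+1)})$, and (24) gives the result.

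**Lower Bounds.** Call a sequence of models $(\beta_n,f^{(n)},g_n,w_n)$ satisfying (C1) and (C2) *indistinguishable* from $(\beta,f,g,w)$ if two conditions hold. First, $\beta_n\to\beta$, and the ratios $f^{(n)}/f$, $g_n/g$ and $w_n/w$ tend to one locally uniformly. Second, the total variation distance between the laws of samples of size $n$ tends to zero. If a parameter differs by $\epsilon_n$ between the two, then no estimator has error $o_p(\epsilon_n)$ under both.

**Theorem 3.** *Suppose that (C1) and (C2) hold and that $\int e^{t|x|}f(x)\,dx<\infty$ for some $t>0$.*

(a) *If $0<\epsilon_n=o(1/\log n)$, then there is an indistinguishable sequence with the same $\beta$ and $F_0$, and with $\theta_n=\theta-\epsilon_n$.*

(b) *If $f$ is normal and $0<\epsilon_n=o(1/\log n)$, then there is an indistinguishable sequence with normal errors and $\beta_n=(1+\epsilon_n)\beta$.*

(c) *Suppose that (C4) holds and $w=1$ on $\mathcal Y$, and let $\alpha,\eta>0$. Then there are a fixed $y_1$ and an indistinguishable sequence, with the same $\beta$ and $F_0$, such that for large $n$*

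$$\log\{w_n(\infty)/w_n(y)\}\le f^{(n)}(y)^\alpha\ \text{ for all }y\ge y_1,\qquad \theta-\theta_n\ge n^{-\alpha/(2\alpha+1)-\eta}.$$

**Proof.** For (a) and (c), let

$$f^{(n)}\propto e^{-\epsilon x}f,\qquad g_n\propto e^{-\epsilon\beta\cdot z}g,\qquad w_n(y)=w(y)e^{-\epsilon(N-y)_+},$$

where $N\to\infty$ and $\epsilon N\to0$. Then $w_n$ is non-decreasing, the three ratios tend to one, and $\theta_n=\theta-\epsilon$. The observed density $p_n$ is proportional to $p\,e^{-\epsilon(y-N)_+}$. Normalizing a vector at most doubles its distance from a unit vector, so

$$\|\sqrt{p_n}-\sqrt p\|^2\le\epsilon^2P(Y-N)_+^2 . \tag{25}$$

It suffices to make this $o(1/n)$. For (a), take $N=C\log n$ with $C$ large.

For (c), choose $N$ so that $f(N)=n^{-1/(2\alpha+1)-\eta/(2\alpha)}$, and let $\epsilon=f(N)^\alpha/N^2$. By (C4), $N=O(\log n)$ and $P(Y-N)_+^2\le f(N)^{1-o(1)}$. So (25) is $o(1/n)$, and $\epsilon$ has the required size. Choose $y_1>\max(0,y_0)$ so that $f$ decreases beyond $y_1$. For $y_1\le y\le N$ and large $n$,

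$$\epsilon(N-y)\le f(N)^\alpha/N\le f^{(n)}(y)^\alpha,$$

since $f^{(n)}/f\to1$ uniformly on that interval. For $y>N$, $w_n(y)=w_n(\infty)$.

For (b), let $f$ have mean $\mu$ and variance $\sigma^2$. Let $f^{(n)}$ be normal, with variance $\sigma_n^2=(1+\epsilon_n)\sigma^2$ and mean $\mu_n$ determined by

$$\mu_n/\sigma_n^2=\mu/\sigma^2-\tau N,\qquad \tau=\sigma^{-2}-\sigma_n^{-2},\qquad N=C\sqrt{\log n}.$$

Since $\beta_n/\sigma_n^2=\beta/\sigma^2$,

$$\log f^{(n)}(y-\beta_n\cdot z)-\log f(y-\beta\cdot z)=\tfrac12\tau(y-N)^2+v_n(z)+\text{constant},$$

where $v_n$ is a quadratic whose coefficients tend to zero. Let $g_n\propto ge^{-v_n}$ and $w_n(y)=w(y)\exp\{-\tau(N-y)_+^2/2\}$. Then $w_n$ is non-decreasing, and the three ratios tend to one because $\tau N^2\to0$.

The observed density is proportional to $p\exp\{\tau(y-N)_+^2/2\}$. Its total variation distance from $p$ is at most $P\{e^{\tau Y^2/2}1(Y>N)\}$. This is $o(1/n)$ for large $C$, because $Y$ has normal tails and $\tau\to0$. The theorem follows.

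In (a) and (c), the population law of $Y$ moves within a fixed exponential family with natural statistic $y$, and the law of $Z$ given $Y$ does not change. These bounds therefore hold already in Sun and Woodroofe's parametric problem, with unknown population size and no complete sample.

For known $\beta$, the constants in the proof of Theorem 2(c) stay bounded along the sequence in Theorem 3(c). So the exponent $\alpha/(2\alpha+1)$ is attained against these alternatives, and knowing the family would not improve it. The same exponent occurs in tail index estimation; see Hall and Welsh (1984).

## 7. Concluding Remarks

**The Role of Monotonicity.** The construction in Sections 3 and 4 uses only the local variation of $\log w$. The limit laws in Theorem 1 therefore hold also for selection functions that are not monotone but satisfy (C2), such as those that favor both extremes. Monotonicity is needed for $\theta$ alone. In the astronomical examples, the shape of the luminosity function is estimable at the parametric rate up to a power law factor. The index of that factor must come from the range in which the catalogue is complete, or nearly so.

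**What Is Not Proved.** The results concern compact intervals of $X$. The whole distribution would require further tail conditions, as it does for a known cut-off (Woodroofe (1985)). The convergence in Theorem 1 is not claimed to be uniform as $\beta$ approaches zero or, for unknown $\beta$, as $f$ approaches a normal density. The limit in Theorem 2(b) holds for each fixed $w$; Theorem 3(a) shows that it cannot be uniform over monotone $w$, and no efficiency is claimed for it. Theorems 2(c) and 3(c) determine an exponent, but not the slowly varying factors. Limit laws for estimators of $g$ and $w$ have not been derived. Finally, the tuning sequences were chosen to make the proofs short, and finite sample performance has not been studied.

## A. Appendix: A Maximal Inequality

This appendix proves (12). Three published results are used.

(i) The monotone functions from $\mathbb R$ to $[0,1]$ have $L_2$ bracketing entropy at most $C/\epsilon$, under any probability measure (van der Vaart and Wellner (1996), Theorem 2.7.5).

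(ii) The unit ball of $C^d$ on a bounded convex subset of $\mathbb R^d$ has entropy at most $C/\epsilon$ in the supremum norm (ibid., Theorem 2.7.1).

(iii) If a class of functions satisfies $|\varphi|\le1$ and $Q\varphi^2<\delta^2$, and has $L_2(Q)$ bracketing integral at most $J$ over $(0,\delta)$, then

$$E\sup_\varphi\sqrt m\,|(Q_m-Q)\varphi|\le CJ\{1+J/(\delta^2\sqrt m)\}$$

(van der Vaart (1998), Lemma 19.36).

First consider the functions $u(y-b\cdot z)$ on $I\times\mathcal Z$, with $u$ non-decreasing into $[0,1]$ and $|b|\le B$. There is a set of $O(\epsilon^{-2d})$ points $b_i$ such that every $b$ has a $b_i$ with $|(b-b_i)\cdot z|\le\epsilon^2$ on $\mathcal Z$. Then $u(y-b\cdot z)$ lies between $u(y-b_i\cdot z-\epsilon^2)$ and $u(y-b_i\cdot z+\epsilon^2)$. These two functions are within $C\epsilon$ in $L_2$. Bracketing $u$ by (i), on an interval of length $O(M)$, shows that this class has bracketing entropy at most $CM/\epsilon$.

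A function of bounded variation is a difference of monotone functions. So each member of $\mathcal G$ is formed from a bounded number of functions covered by (i), (ii) and the previous paragraph, by a map with Lipschitz constant at most $e^{CM}$ on their range. After division by a suitable $e^{CM}$, the class $\mathcal G$ is bounded by one and has $L_2(Q)$ bracketing entropy at most $1/\epsilon$.

For the rescaled class, (iii) gives

$$E\sup_{Q\varphi^2<\delta^2}|(Q_m-Q)\varphi|\le Cm^{-1/2}\delta^{1/2},\qquad m^{-1/3}\le\delta\le2 .$$

Apply Markov's inequality at the $O(\log n)$ values $\delta=2^im^{-1/3}$ in this range. With probability at least $1-e^{-M}$, none of these suprema exceeds $e^{2M}$ times the bound on its mean. Undoing the rescaling, and using $q\le e^{CM}$, gives (12).
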